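# A UNIFORM ITERATION BOUND FOR A HAN-TYPE METHOD FOR THE LEAST-SQUARES SOLUTION OF LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Han proved that his Newton method reaches a least-squares solution of $Ax\le b$ after finitely many iterations, but gave no bound on their number. We change the least-squares direction taken when the active and violated rows are rank deficient, and we restrict the line search to $[0,1]$. For every real $m\times n$ matrix $A$ of rank $n$, the resulting method stops, in exact arithmetic, within $O(mn+m\chi^4\log(2m\chi))$ iterations. Here $\chi$ is the largest norm of $AA_B^{-1}$ over the nonsingular $n\times n$ submatrices $A_B$. The bound involves neither $b$ nor the starting point, and it is $O(m^3n^2\log 2m)$ for totally unimodular $A$. For integer $A$, a bound of the same kind holds when Han's iteration is left unchanged wherever the active and violated rows have rank $n$. Some change is necessary: on one real system of 35 inequalities in 15 unknowns, the iteration count of the original method is an unbounded function of the starting point.

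AMS Subject Classification: 65F20, 65K05, 90C20

Key Words: Linear inequalities, Least-squares solution, Finite Newton method, Iteration bound

## SIGNIFICANCE AND EXPLANATION

Finite termination does not say how long a method runs. Han's argument takes effect only near the optimal residual, and how near depends on the right-hand side. We show that a modification of the same order of cost per iteration has an iteration count bounded in terms of the matrix alone. For totally unimodular systems, such as difference constraints, the count is polynomial in the numbers of rows and columns.

## 1. INTRODUCTION

Let $A$ be a real $m\times n$ matrix with rows $a_i^T$, and let $b\in R^m$. A least-squares solution of $Ax\le b$ is a minimizer of

$$f(x):=\tfrac12\|(Ax-b)_+\|^2 .$$

Norms are Euclidean for vectors and spectral for matrices. We assume throughout that $A$ has rank $n\ge1$. For $A\ne0$ this can be arranged by deleting dependent columns, which does not change the set of vectors $Ax-b$.

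Han's method [6] forms the set $I=I(x):=\{i\mid a_i^Tx\ge b_i\}$, computes $d=-A_I^+(A_Ix-b_I)$, and moves to $x+\lambda d$, where $\lambda$ is the smallest minimizer of $f(x+\lambda d)$ on $[0,\infty)$. His main theorem [6, Theorem 4.10] states that a solution is reached after finitely many iterations. Bramley and Winnicka [1] replaced the pseudo-inverse by a pivoted QR factorization. Related finite methods are due to Pınar [9], Mangasarian [8] and Dax [3]. We know of no published bound for these methods that is polynomial in the dimensions and a condition number of $A$ while being independent of $b$ and the starting point.

Bounds independent of the right-hand side are known for two other kinds of algorithm. The first follows Tardos [11] and Vavasis and Ye [12], and includes the quadratic programming algorithms of [5] and [2]. These depend only logarithmically on a condition measure, and the preprint [13] announces a strongly polynomial algorithm for linear programming. They are more elaborate than a Newton iteration, and we do not improve their bounds.

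The second kind is closest to our work. Fujishige, Kitahara and Végh [4] analyze active-set methods for nonnegative least squares, organized in major and minor cycles. Their bounds are polynomial in the dimensions, the matrix norm and the circuit imbalance. Applied directly to the matrix $(A,-A,I_m)$ with $A$ totally unimodular, their Theorem 4.1 gives $O(m^4\|A\|^2\log 2m)$ least-squares solves, where $\|A\|^2$ can be of order $mn$.

We obtain a uniform bound within Han's scheme of one least-squares solve and one line search per iteration. Call a set $B$ of $n$ row indices a *basis* if $A_B$ is nonsingular, and put

$$\chi:=\max_B\|AA_B^{-1}\|\ge1 .$$

This is the condition measure used in [12]. For integer $A$, let $D$ be the largest absolute value of an $n\times n$ minor. Cramer's rule gives $\chi\le\sqrt{mn}\,D$. Define

$$N_1:=n+m\big(n+\lceil24\chi^4\ln(2m\chi)\rceil\big),\qquad N_2:=n+3m\big(n+\lceil22\chi^4\ln(2mD)\rceil\big).$$

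Our method holds the nearest independent inactive rows fixed when $A_I$ is rank deficient. If its line search is always confined to $[0,1]$, it needs at most $N_1$ iterations for any real data. If $A$ is integer, Han's iteration may be kept whenever $A_I$ has rank $n$, and $N_2$ iterations suffice. The method does not use $\chi$ or $D$.

The proof combines linear convergence with proximity estimates, as in [4]. Its main step, Lemma 4.2, is a version of Han's growing-index-set argument that remains valid far from the solution set.

Section 2 contains error bounds, and Section 3 describes the method. The iteration bounds, with their consequences for the original method, are proved in Section 4. Section 5 shows that the original method has no uniform bound in general.

## 2. THE PROBLEM

Write $r(x):=Ax-b$ and $z(x):=r(x)_+$, so that $\nabla f(x)=A^Tz(x)$. From now on, "solution" means least-squares solution. By [6, Theorems 2.3 and 2.5], solutions exist, and there is a vector $z^*\ge0$ with $A^Tz^*=0$ such that $x$ is a solution exactly when $z(x)=z^*$. Put

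$$q(x):=r(x)-z^*,\qquad \sigma(x):=\big(\|z(x)\|^2-\|z^*\|^2\big)^{1/2}.$$

Thus $\sigma^2=2(f-\min f)$. The solution set is $\{x\mid q(x)\le0\}$, because $r(x)\le z^*$ implies $0\le z(x)\le z^*$. If $z_i^*>0$, then $q_i$ vanishes on this set.

**LEMMA 2.1** (a) For every index set $S$ and every $v\in R^n$, there is a $u$ with $A_Su=A_Sv$ and $\|Au\|\le\chi\|A_Sv\|$.

(b) If the rows in $S$ are independent and $A_S^T\mu=A^Th$, then $\|\mu\|\le\chi\|h\|$.

PROOF: (a) Extend a maximal independent subset $S'$ of $S$ to a basis $B$. Define $u$ by $A_{S'}u=A_{S'}v$ and $A_{B\setminus S'}u=0$. Then $A_Su=A_Sv$ and $\|Au\|\le\chi\|A_Bu\|\le\chi\|A_Sv\|$.

(b) Extend $S$ to a basis $B$. Padded with zeros, $\mu$ equals $(AA_B^{-1})^Th$. □

**LEMMA 2.2** For every $x$, $z^{*T}q(x)=0$ and $\|z(x)-z^*\|\le\sigma(x)$.

PROOF: Since $A^Tz^*=0$, the number $z^{*T}r(x)$ does not depend on $x$. At a solution it equals $\|z^*\|^2$, which gives the first assertion. Next,

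$$\sigma(x)^2=\|z(x)-z^*\|^2+2z^{*T}(z(x)-z^*),$$

and the last term is at least $2z^{*T}q(x)=0$. □

Part (a) of the next lemma is a form of Hoffman's bound [7].

**LEMMA 2.3** Let $x\in R^n$.

(a) There is a solution $x^*$ with $\|A(x-x^*)\|\le\chi\|z(x)-z^*\|\le\chi\sigma(x)$.

(b) If $A^T\rho=0$, then $\sigma(x)\le\chi\|z(x)-\rho\|$.

PROOF: Put $z=z(x)$ and $\eta=\|z-z^*\|$. Let $x^*$ minimize $\|A(x-y)\|^2$ subject to $q(y)\le0$, and let $h=A(x-x^*)$. By the Karush-Kuhn-Tucker conditions and Carathéodory's theorem, $A^Th=A_S^T\mu$, where $\mu\ge0$, the rows in $S$ are independent, and $q_S(x^*)=0$. Lemma 2.1(b) gives

$$\|h\|^2=\mu^Tq_S(x)\le\mu^T(z-z^*)_S\le\chi\|h\|\eta .$$

This proves (a). Since $z\ge0$ and $r(x^*)\le z^*$, we also have

$$\tfrac12(\sigma(x)^2+\eta^2)=z^T(z-z^*)\le z^Th=(z-\rho)^Th\le\chi\|z-\rho\|\eta\le\tfrac12(\chi^2\|z-\rho\|^2+\eta^2).$$

This proves (b). □

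## 3. THE METHOD

The method stops if $A^Tz(x)=0$. Otherwise let $I=I(x)$. Scan the rows in nonincreasing order of $r_i(x)$, breaking ties arbitrarily, and keep each row that is independent of those already kept. This yields a basis $B$ with the following property:

$$\text{for }\tau\ge0\text{ and }F=\{i\mid r_i(x)\ge-\tau\},\text{ the rows in }B\cap F\text{ span the rows in }F. \tag{3.1}$$

Let $C=B\setminus I$. The search direction $d$ solves

$$\min\|r_I(x)+A_Id\|\quad\text{subject to}\quad A_Cd=0. \tag{3.2}$$

By (3.1) with $\tau=0$, the vector $A_Id$ is determined by $A_{B\cap I}d$. Since $A_B$ is nonsingular, the constraint in (3.2) does not restrict $A_Id$. Hence $d$ is unique, and it is a least-squares solution of Han's system $A_Id=-r_I(x)$.

Put $\hat x=x+d$ and $p=x+\lambda d$, where $\lambda$ is the smallest minimizer of $\theta(\lambda):=f(x+\lambda d)$ on $[0,1]$.

An iteration is *regular* if $A_I$ has rank $n$, and *singular* otherwise. In a regular iteration $C$ is empty and $d$ is Han's direction. We consider two forms of the method.

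- In the *short form*, the next iterate is always $p$.
- In the *long form*, the next iterate is $p$ in a singular iteration. In a regular iteration, Han's line search over $[0,\infty)$ is used.

In both forms the new value of $f$ is at most $f(p)$. An iteration takes $O(mn^2+m\log m)$ arithmetic operations and comparisons, the line search being done by sorting the breakpoints of $\theta$.

## 4. FINITE CONVERGENCE WITH A UNIFORM BOUND

Let $\{x^k\}$ be generated by either form, and write $\sigma_k=\sigma(x^k)$. Let $p^k$ be the point $p$ of iteration $k$. If the method stops, we continue $\{x^k\}$ as a constant sequence. We begin with linear convergence.

**LEMMA 4.1** In every iteration, $\sigma(p)^2\le(1-\chi^{-4})\sigma(x)^2$ and $\|Ad\|\le\chi^2\sigma(x)$.

PROOF: Let $\delta=\|A_Id\|$. Since $A_Cd=0$, we have $\|Ad\|\le\chi\|A_Bd\|\le\chi\delta$.

Let $\rho$ equal $r(\hat x)$ on $I$ and zero elsewhere. The normal equations give $A^T\rho=0$. The vector $z(x)-\rho$ equals $-A_Id$ on $I$ and zero elsewhere. Hence $\sigma(x)\le\chi\delta$ by Lemma 2.3(b), and $\nabla f(x)^Td=(z(x)-\rho)^TAd=-\delta^2$.

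The derivative of $t\mapsto\frac12t_+^2$ is 1-Lipschitz, so

$$\theta(\lambda)\le f(x)-\lambda\delta^2+\tfrac12\lambda^2\chi^2\delta^2 .$$

Taking $\lambda=\chi^{-2}\le1$ gives $\sigma(p)^2\le\sigma(x)^2-\delta^2/\chi^2$. The first assertion follows. The same inequality gives $\delta\le\chi\sigma(x)$, and hence the second. □

For $x,y\in R^n$ define

$$Z(x):=\{i\mid |q_i(x)|\le(n+2)\chi^2\sigma(x)\},$$

$$\omega(x,y):=\max\Big(\{0\}\cup\{|q_i(y)|\mid i\in Z(x)\}\cup\{z_i^*\mid z_i^*\le\sigma(x)\}\Big).$$

The next lemma says that $n$ iterations bring $\sigma$ down to the level of $\omega$, however far below $\sigma$ that level lies. In [6, Lemmas 4.8 and 4.9] the index set grows. Here indices may leave, and what grows is the span of the nearly active rows.

**LEMMA 4.2** Let $\sigma_k>0$. For every $y\in R^n$,

$$\sigma_{k+n}\le8m\chi^2\omega(x^k,y).$$

If iteration $k$ is regular, the same bound holds for $\sigma(p^k)$.

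PROOF: Put $s=\sigma_k$ and $Z=Z(x^k)$. Let $\zeta$ be the norm of the vector formed by those components of $z^*$ that are at most $s$, and set

$$\tau:=\|q_Z(y)\|+\chi\zeta\le2\sqrt m\,\chi\,\omega(x^k,y).$$

Since $n\le m$, it suffices to prove the bound $4\sqrt n\,\chi\tau$. This is trivial if $\tau>s$, so let $\tau\le s$.

By Lemma 2.2, any $x$ with $\sigma(x)\le s$ satisfies

$$r_i(x)<0\ \Rightarrow\ z_i^*\le s,\qquad\qquad r_i(x)\ge-\tau\ \Rightarrow\ |q_i(x)|\le2s. \tag{4.1}$$

If $z_i^*>0$, Lemma 2.3(a) gives $|q_i(x^k)|\le\chi s$. Thus $z^*$ is supported in $Z$, and Lemma 2.2 yields

$$\|r_Z(x)\|^2=\|z^*\|^2+\|q_Z(x)\|^2\quad\text{for all }x. \tag{4.2}$$

Let $F_j=\{i\mid r_i(x^j)\ge-\tau\}$, and let $V_j$ be the span of the rows in $F_j$. Call iteration $j$ *closed* if all rows in $I(p^j)$ lie in $V_j$. A regular iteration is closed. So if iteration $j$ is not closed, then $x^{j+1}=p^j$ in both forms.

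Consider an iteration $j$ with $k\le j<k+n$ such that none of the iterations $k,\dots,j-1$ is closed. Let $I,B,\hat x,p$ refer to iteration $j$. By Lemma 4.1, both $\|A(x^j-x^k)\|$ and $\|A(p-x^k)\|$ are at most $n\chi^2s$. With (4.1), this gives

$$I\subset F_j\subset Z,\qquad I(p)\subset Z. \tag{4.3}$$

We first show that

$$\|q_I(\hat x)\|\le\tau . \tag{4.4}$$

Let $\Pi$ be the orthogonal projector onto the range of $A_I$. Since $\hat x$ minimizes $\|r_I\|$, we have $r_I(\hat x)=r_I(y)-\Pi r_I(y)$. Therefore

$$q_I(\hat x)=\big(q_I(y)-\Pi q_I(y)\big)-\Pi z_I^* .$$

The first term has norm at most $\|q_Z(y)\|$. By Lemma 2.1(a), $\Pi z_I^*=A_Iv$ for some $v$ with $\|Av\|\le\chi\|\Pi z_I^*\|$. Let $J$ be the complement of $I$. Then $\|z_J^*\|\le\zeta$ by (4.1), and $A^Tz^*=0$ gives

$$\|\Pi z_I^*\|^2=z_I^{*T}A_Iv=-z_J^{*T}A_Jv\le\chi\zeta\|\Pi z_I^*\|.$$

This proves (4.4).

Let $S=B\cap F_j$. By (3.1), the rows in $S$ span $V_j$. For $i\in S\cap I$ we have $r_i(x^j)\ge0$, and $r_i(\hat x)\ge-\tau$ by (4.4). For $i\in S\setminus I$, the residual $r_i$ is constant along the search direction. Since $p$ lies between $x^j$ and $\hat x$, it follows that $r_i(p)\ge-\tau$ for all $i\in S$.

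If iteration $j$ is not closed, we therefore have $F_{j+1}\supset S\cup I(p)$, and so $V_{j+1}\supsetneq V_j$. Also $V_k\ne\{0\}$, because $\nabla f(x^k)\ne0$. Hence either the method stops within the iterations $k,\dots,k+n-1$, in which case $\sigma_{k+n}=0$, or one of them is closed. It remains to bound $\sigma(p)$ in the first closed iteration $j$. This also proves the last assertion, for which $j=k$.

Let $U=I(p)$ and $g(x)=\frac12\|r_U(x)_+\|^2$. The residuals outside $U$ are negative at $p$, so $f=g$ near $p$. Thus $p$ is a local minimizer of the convex function $g$ on the segment from $x^j$ to $\hat x$, and hence a global one. In particular $f(p)\le g(\hat x)$.

By Lemma 2.1(a), choose $u$ with $A_Su=A_S(\hat x-y)$ and $\|Au\|\le\chi\|A_S(\hat x-y)\|$. The iteration is closed, so the rows in $U$ are combinations of those in $S$, and $r_U(\hat x)=r_U(y+u)$. By (4.3) and (4.2),

$$2f(p)\le\|r_U(y+u)\|^2\le\|r_Z(y+u)\|^2=\|z^*\|^2+\|q_Z(y+u)\|^2 .$$

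Consequently

$$\sigma(p)\le\|q_Z(y)\|+\|Au\|\le\tau+\chi\big(\|q_S(\hat x)\|+\|q_Z(y)\|\big).$$

The part of $q(\hat x)$ on $S\cap I$ has norm at most $\tau$. For $i\in S\setminus I$ we have $-\tau\le r_i(\hat x)=r_i(x^j)<0$, so the part on $S\setminus I$ has norm at most $\sqrt n\,\tau+\zeta$. Since $\zeta+\|q_Z(y)\|\le\tau$, we obtain

$$\sigma(p)\le\tau+\chi(2+\sqrt n)\tau\le4\sqrt n\,\chi\tau .\qquad\square$$

It remains to count the orders of magnitude that $\omega$ can take. A *$\Gamma$-chain* is a sequence of positive numbers in which each term is at most $1/\Gamma$ times its predecessor.

**LEMMA 4.3** Let $s_k\ge0$ satisfy $s_{k+1}^2\le(1-\chi^{-4})s_k^2$ for $k\ge0$. Let $K\ge1$ and $\Gamma>1$, and let $\Omega\subset R$ contain no $\Gamma$-chain with $\nu+1$ terms. Suppose that whenever $s_{k+n}>0$, some $\omega\in\Omega$ satisfies

$$s_{k+n}/K\le\omega\le Ks_k. \tag{4.5}$$

Then $s_{n+\nu\ell}=0$, where $\ell=n+\lceil2\chi^4\ln(K^2\Gamma)\rceil$.

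PROOF: The choice of $\ell$ gives $s_{k+\ell}\le s_{k+n}/(K^2\Gamma)$. If $s_{n+\nu\ell}>0$, choose $\omega_j$ by (4.5) with $k=j\ell$, for $j=0,\dots,\nu$. These numbers are positive, and

$$\omega_{j+1}\le Ks_{(j+1)\ell}\le s_{j\ell+n}/(K\Gamma)\le\omega_j/\Gamma .$$

They form a forbidden chain. □

For a basis $B$, let $y_B$ be the point with $q_B(y_B)=0$. Part (b) below adapts a lemma of Goemans on geometrically decreasing subset sums, which Radzik [10] used to analyze the discrete Newton method.

**LEMMA 4.4** (a) For every $x$ there is a basis $B$ with $\omega(x,y_B)\le8m^2\chi^3\sigma(x)$.

(b) Let $A$ be integer, and let $\Omega$ consist of the numbers $z_i^*$ and $|q_i(y_B)|$, over all $i$ and $B$. Then $\Omega$ contains no $6mD^2$-chain with $3m+1$ terms.

PROOF: (a) Extend a maximal independent subset $S$ of $Z(x)$ to a basis $B$. For $i\in Z(x)$ we have $a_i=A_S^T\mu$, with $\|\mu\|\le\chi$ by Lemma 2.1(b). Then $q_i(y_B)=q_i(x)-\mu^Tq_S(x)$, so

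$$|q_i(y_B)|\le(1+\sqrt n\,\chi)(n+2)\chi^2\sigma(x)\le8m^2\chi^3\sigma(x).$$

The other numbers in the definition of $\omega$ are at most $\sigma(x)$.

(b) Put $b^*=b+z^*$ and $H=6mD$. We have $q_i(y_B)=a_i^TA_B^{-1}b_B^*-b_i^*$. By Cramer's rule, $|\det A_B|\,|q_i(y_B)|=g^Tb^*$ for an integer vector $g$ with entries in $[-D,D]$.

Suppose that such a chain exists. At most $m$ of its terms are components of $z^*$, so at least $2m+1$ are of the second kind. Since $1\le|\det A_B|\le D$, these give vectors $g_1,\dots,g_{2m+1}$ for which the numbers $\gamma_j=g_j^Tb^*$ form an $H$-chain. In particular $(H-1)\sum_{l>j}\gamma_l<\gamma_j$ for each $j$.

The $H^{2m+1}$ sums $\sum\alpha_j\gamma_j$ with $\alpha_j\in\{0,\dots,H-1\}$ are therefore distinct, and so are the integer vectors $\sum\alpha_jg_j$. But each coordinate of these vectors takes at most $2(2m+1)(H-1)D+1\le H^2$ values. There are thus at most $H^{2m}$ such vectors, a contradiction. □

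We can now prove the main result.

**THEOREM 4.5** Let $A$ be a real $m\times n$ matrix of rank $n$, and let $b\in R^m$ and $x^0\in R^n$ be arbitrary.

(a) The short form reaches a least-squares solution of $Ax\le b$ in at most $N_1$ iterations.

(b) If $A$ is integer, both forms reach one in at most $N_2$ iterations.

(c) If $A$ is totally unimodular, both forms reach one in $O(m^3n^2\log2m)$ iterations.

PROOF: (a) By Lemma 4.1, $\sigma_{k+1}\le(1-\frac12\chi^{-4})\sigma_k$ and $\|A(x^{k+1}-x^k)\|\le\chi^2\sigma_k$. Hence $x^k$ converges to a solution $y$, and

$$\|A(x^k-y)\|\le2\chi^6\sigma_k. \tag{4.6}$$

For $i\in Z(x^k)$ this gives $|q_i(y)|\le(n+4)\chi^6\sigma_k$. Thus $\omega(x^k,y)\le K\sigma_k$ with $K=8m\chi^6$.

Let $\Omega$ consist of the numbers $z_i^*$ and $|q_i(y)|$. By Lemma 4.2, condition (4.5) holds with $s_k=\sigma_k$ and $\omega=\omega(x^k,y)$. Since $z_i^*>0$ implies $q_i(y)=0$, the set $\Omega$ has at most $m$ positive elements. Apply Lemma 4.3 with $\Gamma=2$ and $\nu=m$, noting that $K^2\Gamma=128m^2\chi^{12}\le(2m\chi)^{12}$.

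(b) Take $\Omega$ from Lemma 4.4 and $K=8m^2\chi^3$. Lemmas 4.2 and 4.4(a) give (4.5). Apply Lemma 4.3 with $\Gamma=6mD^2$ and $\nu=3m$. Since $\chi\le mD$, we have $K^2\Gamma=384m^5\chi^6D^2\le(2mD)^{11}$.

(c) Use (b) with $D=1$ and $\chi^2\le mn$. □

The same argument applies to the regular iterations of the unmodified method.

**THEOREM 4.6** Let $A$ have rank $n$, and run Han's original method from any starting point.

(a) Suppose that the solution is unique and $N=N_1$, or that $A$ is integer and $N=N_2$. Then at most $N$ iterations are regular. If moreover every $n$ rows of $A$ are independent, there are at most $n(N+1)$ iterations in all.

(b) If the system contains $n$ linearly independent equations, each written as two opposite inequalities, there are at most $N_1$ iterations in all.

PROOF: (a) Let $k_0<k_1<\cdots$ be the regular iterations. Put $s_j=\sigma(x^{k_j})$, and $s_j=0$ if $k_j$ does not exist. No iteration increases $f$, so $s_{j+n}\le s_{j+1}\le\sigma(p^{k_j})$. Lemma 4.1 and the last assertion of Lemma 4.2 give

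$$s_{j+1}^2\le(1-\chi^{-4})s_j^2,\qquad s_{j+n}\le8m\chi^2\omega(x^{k_j},y)\quad\text{for all }y.$$

For integer $A$, the proof of Theorem 4.5(b) now applies to $\{s_j\}$. If the solution $y$ is unique, Lemma 2.3(a) supplies (4.6), and the proof of Theorem 4.5(a) applies. In either case $s_N=0$.

Suppose that every $n$ rows are independent. A singular iteration then has $1\le|I|\le n-1$ and $r_I(\hat x)=0$, so $I(\hat x)\supset I(x)$. Under this inclusion, [6, Lemma 4.9] states that the next iterate is a solution or has a strictly larger index set. So at most $n-1$ singular iterations occur consecutively, and the total is at most $N+(N+1)(n-1)$.

(b) At every $x$, one inequality of each pair belongs to $I(x)$, so all iterations are regular. The pairs make $f$ strictly convex, so the solution is unique. Now use (a). □

## 5. AN EXAMPLE AND REMARKS

The singular iterations of the original method cannot be bounded in the same way.

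**THEOREM 5.1** There are a real $35\times15$ matrix $A$ of rank 15 and a vector $b$ for which the number of iterations of Han's original method is unbounded as $x^0$ varies. This remains true if the line search is confined to $[0,1]$.

PROOF: We use variables $u_j,v_j,w_j$, with subscripts taken modulo 5. Put $c_j=\varepsilon(w_j-1)$, where $\varepsilon\in(0,1)$ is fixed below. The inequalities are

$$\begin{aligned}
U_j^\pm&:\ \pm u_j+c_j\le0, &\qquad V_j^\pm&:\ \pm v_j+c_j\le0,\\
W_j^\pm&:\ \pm w_j+10\le0, & L_j&:\ v_j+w_{j+3}-10\le0 .
\end{aligned}$$

Let $M$ be the matrix of the quadratic form

$$\sum_j(u_j^2+v_j^2+w_j^2)+\tfrac12\sum_j(u_{j+1}v_j+u_{j-1}v_{j+1}).$$

It is positive definite by diagonal dominance. The system $Ax\le b$ is obtained by substituting $(u,v,w)=M^{-1/2}x$. In the variables $(u,v,w)$, Han's direction is then the least-squares direction that minimizes this form.

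Let $\varphi=(\sqrt5-1)/2$, so that $2\varphi-1=\varphi^3$ and $3\varphi-2<0$. Start from

$$u_0=T,\quad v_0=T^{\varphi},\quad u_4=T^{\varphi^2},\quad w_2=2,\quad u_3=v_3=v_4=1,$$

with the other variables zero. Asymptotic notation refers to $T\to\infty$ with $k$ fixed, and $\asymp$ means equality up to factors bounded between positive constants. We claim that for every $k$ and all large $T$, the iterate $x^k$ has these properties.

(i) $I(x^k)$ consists of all $W_j^\pm$, the rows $U_j^+,V_j^+$ with $j\ne k+1$, the rows $U_{k+2}^-,V_{k+2}^-$, and $L_k$.

(ii) $\alpha:=u_k\asymp T^{\varphi^k}$, $\beta:=v_k\asymp T^{\varphi^{k+1}}$ and $\gamma:=u_{k-1}\asymp T^{\varphi^{k+2}}$, while all other variables are $O(1)$.

For $k=0$ this follows by substitution. Assume it for $k$.

We first find the Newton point $\hat x$. The rows in (i) do not involve $u_{k+1}$ or $v_{k+1}$. They have full rank in the other 13 variables, even for $\varepsilon=0$. These 13 coordinates of $\hat x$ are therefore independent of $T$ and continuous in $\varepsilon$. For $\varepsilon=0$ they vanish, except for $v_k=4$ and $w_{k+3}=2$, which minimize $v^2+2w^2+(v+w-10)^2$. Fix $\varepsilon$ so small that at $\hat x$:

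- $c_{k+3}>0$, and every other $c_j$ is negative;
- $V_k^+$ and all $W_j^\pm$ have positive residuals;
- $V_k^-$ and all $L_j$ with $j\ne k+1$ have negative residuals.

By cyclic symmetry, one $\varepsilon$ serves for all $k$.

Each of $u_k,u_{k+3},u_{k+4},v_{k+3},v_{k+4}$ occurs in only one row of (i). At $\hat x$ that plus row has residual zero, and the corresponding minus row has residual $2c_j$, where $j$ is the variable's subscript. Also $u_{k+2}=v_{k+2}=0$ at $\hat x$, so the rows $U_{k+2}^\pm,V_{k+2}^\pm$ have residual $c_{k+2}<0$.

Write $\Delta$ for the change from $x^k$ to $\hat x$. Minimizing the quadratic form over the two free components gives

$$\Delta u_{k+1}=-\tfrac14(\Delta v_k+\Delta v_{k+3})=\tfrac14\beta+O(1),$$

$$\Delta v_{k+1}=-\tfrac14(\Delta u_{k-1}+\Delta u_{k+2})=\tfrac14\gamma+O(1).$$

We next find the stepsize. Uniformly for $\lambda\in[0,1]$, the rows contribute to $\theta'(\lambda)$ as follows.

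| Rows | Contribution |
|---|---|
| $U_k^+$ | $-(1-\lambda)(\alpha+O(1))^2$ |
| $U_k^-,\ U_{k-1}^-,\ V_k^-$ (negative at both ends) | $0$ |
| $V_k^+,\ L_k,\ U_{k-1}^+$ | $O((1-\lambda)\beta^2+\beta)$ |
| $U_{k+1}^\pm$ together | $\lambda\beta^2/16+O(\beta)$ |
| $V_{k+1}^\pm,\ L_{k+1}$ | $O(\gamma^2)$ |
| all others | $O(1)$ |

Hence

$$\theta'(\lambda)=-(1-\lambda)\alpha^2(1+o(1))+\lambda\beta^2/16+o(\beta^2).$$

For large $T$ we have $\theta'(0)<0<\theta'(1)$. So $x^k$ is not a solution, the stepsize lies in $(0,1)$, and $1-\lambda\sim\beta^2/(16\alpha^2)$. It follows that

$$(1-\lambda)\alpha\asymp T^{\varphi^k(2\varphi-1)}=T^{\varphi^{k+3}},\qquad (1-\lambda)\beta\asymp T^{\varphi^k(3\varphi-2)}\to0 .$$

At $x^{k+1}$, therefore, $u_{k+1}\sim\beta/4$, $v_{k+1}\sim\gamma/4$ and $u_k\asymp T^{\varphi^{k+3}}$. Every other variable differs from its value at $\hat x$ by $o(1)$. This is (ii) for $k+1$.

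The signs of the rows containing $u_k$, $u_{k+1}$ or $v_{k+1}$ are decided by these large variables. The plus rows with subscripts $k+3$ and $k+4$ stay in the index set, because their residuals are multiplied by $1-\lambda>0$. Each remaining row takes the strict sign found above at $\hat x$. This is (i) for $k+1$.

The claim follows, and the number of iterations tends to infinity with $T$. □

We close with two remarks.

First, Lemma 4.2 does not depend on how $x^k$ was obtained. Let $A$ be integer, and alternate groups of $n$ iterations of our method with any procedure that divides $\sigma$ by at least $(2mD)^{11}$. The proof of Theorem 4.5(b) shows that $3m+1$ groups suffice.

One such procedure is Dax's fixed matrix step $x\mapsto x-A^+z(x)$ [3]. It lowers $\sigma^2$ by at least $\|AA^+z(x)\|^2$, which is at least $\sigma^2/\chi^2$ by Lemma 2.3(b). Hence $\lceil22\chi^2\ln(2mD)\rceil$ of these steps between groups are enough. Given upper bounds for $\chi$ and $D$, only $(3m+1)n$ least-squares problems with a changing matrix need then be solved.

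Second, all our bounds assume exact arithmetic, and we do not bound the encoding lengths of the iterates. The number $\chi$ can be exponential in the encoding length of $A$, so Theorem 4.5 does not give a polynomial bound for general rational systems. We have not tested the method numerically.
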